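# On the Superlinear VC Dimension of Higher-Order Neurons: An Orthant Network Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vapnik-Chervonenkis (VC) dimension of the higher-order neuron with $k$ monomials in $n$ variables is proved to be at least $\frac14(n-1)k\log_2(k/4)$ for all $n$ and $k$, and at least $(1-o(1))\,nk\log_2 k$ as $n,k\to\infty$. For large $k$ this improves Schmitt's bound $nk+1$ by a logarithmic factor. By the first bound, two variables suffice for superlinear growth. The second is asymptotically at least twice what unions of half-spaces, unions of balls, or nearest-neighbor classifiers can yield. Its constant is optimal for neurons of unlimited degree that work with $k^{o(1)}$ bits of precision. The proofs let monomials imitate indicator functions of orthants and exploit cancellation between them.

## 1 Introduction

A higher-order neuron forms a weighted sum of products of its inputs. If only the number $n$ of variables and the number $k$ of products are prescribed, it has about $nk$ adjustable parameters. Most of them are exponents, and these may be arbitrarily large.

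The Vapnik-Chervonenkis (VC) dimension tells how much of this freedom can be used for classification. It is the largest number of points that the neuron can label in all possible ways, and it governs the number of examples needed for learning (see Anthony and Bartlett, 1999). Schmitt (2005) proved that it is at least $nk+1$, that is, one bit per exponent.

We show that an exponent can carry $\log k$ bits, where logarithms are to base 2. The VC dimension is at least $\frac14(n-1)k\log(k/4)$ for all $n$ and $k$. Moreover, it is at least $(1-o(1))\,nk\log k$ when $n$ and $k$ tend to infinity at arbitrary rates.

The strongest earlier bound we know of is implicit in work on half-spaces. Csikós et al. (2019) proved that unions of $k$ half-spaces in $\mathbb R^n$ have VC dimension $\Omega(nk\log k)$ if $n\ge4$. In the form given by Kalmanovich and Kontorovich (2026, Lemma 3.3), the construction shatters $\lfloor n/4\rfloor(k/2)\log k$ points when $k$ is a power of two. Anthony (2026) transferred the bound to nearest-neighbor classifiers. It also passes to higher-order neurons, at the cost of one monomial, through the exponential substitution used by Schmitt (2005).

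The new bounds go beyond this in three respects. First, they give the order $k\log k$ for $n=2$ and $n=3$, where unions of half-spaces have linear VC dimension (see Csikós et al., 2019). The case $n=1$ is linear for higher-order neurons (Karpinski and Werther, 1993), so superlinear growth begins exactly at two variables. Second, the leading constant for large $n$ rises from $1/8$ to $1$. Third, no better construction with half-spaces could achieve this: we show that the constant is at most $1/2$ for all classifiers that decide by the largest of $k+1$ affine functions.

In the earlier constructions, the label of a point is decided by a dominating term. Our approach keeps many terms at comparable magnitude and lets them cancel. Monomials are made to imitate indicator functions of orthants, by a stretching of coordinates like that of Pach and Tardos (2013). We then shatter sets by linear combinations of orthants.

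The combinatorial building blocks are the planar nets of discrepancy theory (Niederreiter, 1987). Their description by independent local choices is known (see Bilyk and Feldheim, 2017; Ellenberg et al., 2026), and it also underlies the half-space bounds. To reach the constant 1, we regard an exponent as the time at which a monomial is switched on, in analogy with the write-once memories of Rivest and Shamir (1982). The bounds carry over to product unit networks with one hidden layer and to Gaussian radial basis function (RBF) networks of uniform width. Schmitt (2001) had obtained a superlinear bound for product unit networks with two hidden layers.

As for upper bounds, Karpinski and Macintyre (1997) give $O(n^2k^4)$ for unlimited degree, and we do not close this gap. We do prove a matching upper bound $(1+o(1))\,nk\log k$, still for unlimited degree, when the sum of the terms loses at most $k^{o(1)}$ bits through cancellation. Our constructions lose $O(\log^2k)$ bits.

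Section 2 fixes the notation, and Section 3 contains the combinatorial constructions. The lower bounds are proved in Section 4 and compared with upper bounds in Section 5.

## 2 Definitions

We write $[m]=\{1,\dots,m\}$, and $\mathbf 1[\cdot]$ is the indicator of a condition. Inequalities between vectors are meant componentwise.

The *higher-order neuron with $k$ monomials in $n$ variables* computes the functions
$$f(\boldsymbol x)=\sum_{i=0}^k a_i\boldsymbol x^{\boldsymbol b_i},\qquad \boldsymbol x^{\boldsymbol b_i}=x_1^{b_{i,1}}\cdots x_n^{b_{i,n}},$$
with real coefficients, nonnegative integer exponents, and $\boldsymbol b_0=\boldsymbol 0$. A *dichotomy* of a set $S$ is a partition $(S^-,S^+)$. It is *induced* by $f$ if $f<0$ on $S^-$ and $f\ge0$ on $S^+$. The set is *shattered* if each of its dichotomies is induced by some $f$. The largest cardinality of a shattered set is the *VC dimension* $V(n,k)$.

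We say that $f$ has *precision $p$* on $S$ if
$$|f(\boldsymbol x)|>2^{-p}\sum_{i=0}^k|a_i\boldsymbol x^{\boldsymbol b_i}|\qquad\text{for all }\boldsymbol x\in S. \tag{1}$$
Thus relative errors of $2^{-p}$ in the terms do not change the classification. If the inducing functions are required to have precision $p$ on $S$, we write $V_p(n,k)$ for the resulting dimension. It is nondecreasing in $p$ and at most $V(n,k)$.

An *orthant network* with $k$ units computes a function
$$g(\boldsymbol y)=\sum_{i=1}^k w_i\,\mathbf 1[\boldsymbol c_i\le\boldsymbol y],\qquad \boldsymbol y\in\mathbb Z^d,$$
with *weights* $w_i\in\mathbb Z$ and *corners* $\boldsymbol c_i\in\mathbb Z^d$. Unit $i$ is *active* at $\boldsymbol y$ if $\boldsymbol c_i\le\boldsymbol y$. For a positive integer $A$, these networks *shatter $S$ with weight $A$* if there are signs $\sigma_1,\dots,\sigma_k\in\{-1,1\}$ such that every dichotomy of $S$ has a network $g$ with
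$$g\le-1\text{ on }S^-,\qquad g\ge1\text{ on }S^+,\qquad \sigma_iw_i\ge0\text{ for all }i,\qquad \sum_i|w_i|\le A.$$

## 3 Ancillary Constructions

For a permutation $\pi$ of $[h]$, let $D_\pi(s,t)=|\{i\le s:\pi(i)\le t\}|$. We first show that many of these counts can be varied independently. When $h$ is a power of two, the permutations used are the binary nets mentioned in the introduction.

**Lemma 1.** *For every $h\ge1$ there are a set $P_h\subseteq[h-1]^2$ with $|P_h|\ge\frac h2\log\frac h2+\frac12$ and a function $\kappa:P_h\to\mathbb Z$ with the following property. For every $\omega:P_h\to\{0,1\}$, some permutation $\pi$ of $[h]$ satisfies $D_\pi=\kappa+\omega$ on $P_h$.*

*Proof.* Take $P_1=\emptyset$. For $h\ge2$ let $h_1=\lfloor h/2\rfloor$ and $h_2=\lceil h/2\rceil$. In each pair $\{2j-1,2j\}$, $j\in[h_1]$, declare one element early and the other late. If $h$ is odd, the element $h$ is late. Given permutations $\pi_1$ of $[h_1]$ and $\pi_2$ of $[h_2]$, let $\pi$ send the $j$-th early element to $\pi_1(j)$ and the $j$-th late element to $h_1+\pi_2(j)$. Then
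$$
\begin{aligned}
D_\pi(2j-1,h_1)&=j-1+\mathbf 1[2j-1\text{ is early}]&&\text{for }j\in[h_1],\\
D_\pi(2s,t)&=D_{\pi_1}(s,t)&&\text{for }(s,t)\in P_{h_1},\\
D_\pi(2s,h_1+t)&=s+D_{\pi_2}(s,t)&&\text{for }(s,t)\in P_{h_2}.
\end{aligned}
$$
Let $P_h$ consist of the arguments on the left, which are distinct and lie in $[h-1]^2$. The early elements, $\pi_1$, and $\pi_2$ can be chosen independently, so the property follows by induction. By convexity of $x\log x$,
$$|P_h|=h_1+|P_{h_1}|+|P_{h_2}|\ge\frac{h-1}2+\frac h2\log\frac h4+1=\frac h2\log\frac h2+\frac12.\qquad\square$$

Lemma 1 recovers only about half of the bits in a permutation. To recover almost all of them we pass to a large alphabet $\Sigma$ of $q\ge2$ letters, and we put $\eta=1+\ln q$. The next lemma turns any large set of words into independent bits. As in the usual proof of the lemma of Sauer (1972), we remove one coordinate at a time.

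**Lemma 2.** *For every nonempty $F\subseteq\Sigma^N$ there are $m\ge\log|F|-N\log(4\eta^2)$ pairs $(\nu,\Gamma)$, with $\nu\in[N]$ and $\Gamma\subseteq\Sigma$, such that the $m$ bits $\mathbf 1[z_\nu\in\Gamma]$ take all $2^m$ combinations of values as $z$ ranges over $F$.*

*Proof.* The case $N=0$ is trivial. For $N\ge1$ and $z\in\Sigma^{N-1}$ let $F_z=\{\gamma\in\Sigma:z\gamma\in F\}$, and let $n_j$ be the number of $z$ with $|F_z|\ge j$. Since $\sum_{j=1}^qn_j=|F|$ and $\sum_{j=1}^q1/j\le\eta$, some $j$ satisfies $jn_j\ge|F|/\eta$. Put $d=\max\{0,\lfloor\log(j/\eta)\rfloor\}$, so that $2^d\ge j/(2\eta)$.

Choose a map $\phi:\Sigma\to\{0,1\}^d$ uniformly at random. If $d\ge1$, a given set of at least $j$ letters fails to be mapped onto $\{0,1\}^d$ with probability at most
$$2^d\exp(-j/2^d)\le qe^{-\eta}<1/2.$$
If $d=0$, it never fails. Hence for some $\phi$ the set $F'=\{z:\phi(F_z)=\{0,1\}^d\}$ has at least $n_j/2$ elements, and
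$$2^d|F'|\ge\frac{jn_j}{4\eta}\ge\frac{|F|}{4\eta^2}.$$
Apply the induction hypothesis to $F'$, and add the $d$ pairs $(N,\Gamma)$ given by the components of $\phi$. Every word of $F'$ has extensions in $F$ with all values of these $d$ bits. $\square$

Now fix positive integers $L,s,r,T$, and put $B=q^L$. A map $\pi:\Sigma^L\to\Sigma^L$ is a *net* if, for each $l=0,\dots,L$, the map
$$u\mapsto u_1\cdots u_{L-l}\,\pi(u)_1\cdots\pi(u)_l \tag{2}$$
is a bijection of $\Sigma^L$. A *location* is a triple $(l,\alpha,\beta)$ with $l\in[L]$, $\alpha\in\Sigma^{L-l+1}$, and $\beta\in\Sigma^{l-1}$. There are $LB$ locations. Given a net and a location, exactly one word $u$ begins with $\alpha$ and has $\pi(u)$ beginning with $\beta$. We call $\pi(u)_l$ the *entry* of the net at this location. By induction on $l$, the entries determine the net.

Nets can be counted letter by letter. Suppose that the first $l-1$ letters of all $\pi(u)$ have been chosen and that (2) is bijective for $l-1$. Then (2) is bijective for $l$ if and only if, for all $\alpha'\in\Sigma^{L-l}$ and $\beta\in\Sigma^{l-1}$, the $q$ entries at $(l,\alpha'\gamma,\beta)$, $\gamma\in\Sigma$, are distinct. The number of nets is therefore
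$$(q!)^{LB/q}\ge(q/e)^{LB}. \tag{3}$$

**Definition.** A *schedule* assigns $s$ nets $\pi_{t,1},\dots,\pi_{t,s}$ to each *time* $t\in\{0,\dots,T-1\}$. A *type* is a tuple $(\rho,u,v^1,\dots,v^s)$ with $\rho\in\{0,\dots,r-1\}$ and $u,v^1,\dots,v^s\in\Sigma^L$. The schedule gives the pair $(t,u)$ the type
$$(t\bmod r,\ u,\ \pi_{t,1}(u),\dots,\pi_{t,s}(u)).$$
The multiset of these $TB$ types is the *stock* of the schedule.

A *query* $Q=(j,l,\alpha,\beta,\Gamma)$ consists of an index $j\in[s]$, a location, and a set $\Gamma\subseteq\Sigma$. It *accepts* a type if $u$ begins with $\alpha$, $v^j$ begins with $\beta$, and $v^j_l\in\Gamma$. The *response* $\chi(t,Q)$ of a schedule is the number of words $u$ for which $Q$ accepts the type of $(t,u)$.

There are $sLB2^q$ queries. The response $\chi(t,Q)$ is 1 if the entry of $\pi_{t,j}$ at $(l,\alpha,\beta)$ lies in $\Gamma$, and 0 otherwise. The members of a stock will become the units of a network, so that schedules with a common stock can share their units.

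**Lemma 3.** *Let $T\ge rB^s$. There are a stock $\mathcal M$ and a set $P$ of pairs $(t,Q)$ with*
$$|P|\ge TBsL\log\frac{q}{16e\eta^2}$$
*such that every function $P\to\{0,1\}$ agrees on $P$ with the response of some schedule with stock $\mathcal M$.*

*Proof.* Identify a schedule with the word of its $N=TBsL$ entries. By (3), there are at least $(q/e)^N$ schedules. The number of types is $rB^{s+1}\le TB$, so there are at most $\binom{2TB-1}{TB}\le4^N$ stocks. Thus some stock is shared by a set $F$ of at least $(q/(4e))^N$ schedules. Apply Lemma 2 to $F$. A pair $(\nu,\Gamma)$ is the same as a pair $(t,Q)$, and its bit is $\chi(t,Q)$. $\square$

Finally, acceptance can be expressed by orthants in a dimension that does not depend on $L$.

**Lemma 4.** *Let $d_0=s(q+2)+4$. There are vectors $\boldsymbol c(\tau),\boldsymbol y(Q)\in\mathbb Z^{d_0}$, for all types $\tau$ and queries $Q$, such that $\boldsymbol c(\tau)\le\boldsymbol y(Q)$ if and only if $Q$ accepts $\tau$, and $\boldsymbol y(Q)\le\boldsymbol y(Q')$ if and only if $Q=Q'$.*

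*Proof.* The words with a given prefix form an interval in lexicographic order. For each of $u,v^1,\dots,v^s$, let two coordinates of $\boldsymbol c(\tau)$ hold its rank and the negative of its rank. Upper bounds on these coordinates express any prefix condition.

For each $j\in[s]$ and $\gamma\in\Sigma$, order the alphabet so that $\gamma$ is last. Let a further coordinate hold the rank of $v^j$ in the resulting lexicographic order. Among the words beginning with $\beta\in\Sigma^{l-1}$, those beginning with $\beta\gamma$ come last. Given the prefix $\beta$, an upper bound on this coordinate therefore expresses $v^j_l\ne\gamma$.

Let $\boldsymbol y(Q)$ hold the bounds for the two prefix conditions of $Q$ and for the conditions $v^j_l\ne\gamma$ with $\gamma\notin\Gamma$. In the other coordinates introduced so far, let it hold a bound that all types satisfy. To define the last two coordinates, number the queries. The $i$-th query receives $(i,-i)$, and every type receives values below all of these. $\square$

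## 4 VC Dimension Bounds for Higher-Order Neurons

We first prove the lower bounds for orthant networks. In both constructions a few coordinates serve to address the units, and each remaining coordinate stores an independent part of the dichotomy.

**Theorem 5.**

*(a) For $n\ge2$ and $k\ge4$, orthant networks with $k$ units shatter a set of at least $\frac14(n-1)k\log(k/4)$ points of $\mathbb Z^n$ with weight $k$.*

*(b) For every $\varepsilon\in(0,1)$ there is a $d$ such that, for all sufficiently large $k$, orthant networks with $k$ units shatter a set of at least $(1-\varepsilon)(d+1)k\log k$ points of $\mathbb Z^d$ with weight $k\,2^{\lceil\log^2k\rceil+1}$.*

*Proof.* (a) Let $h=\lfloor k/2\rfloor+1$. For $j\in[n-1]$ and $(s,t)\in P_h$, take the point with first coordinate $s$, coordinate $j+1$ equal to $t$, and all other coordinates equal to $h$. By Lemma 1 and $h>k/2$, there are as many points as claimed.

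A dichotomy corresponds to functions $\omega_j:P_h\to\{0,1\}$, $j\in[n-1]$, with the value 1 on positive points. Let $\pi_j$ and $\pi'_j$ be the permutations that Lemma 1 provides for $\omega_j$ and $1-\omega_j$. For each $i\in[h-1]$, use a unit of weight $1$ and a unit of weight $-1$ with the respective corners
$$(i,\pi_1(i),\dots,\pi_{n-1}(i))\quad\text{and}\quad(i,\pi'_1(i),\dots,\pi'_{n-1}(i)).$$
These are at most $k$ units. Since $s\le h-1$, the output at the point given by $j$ and $(s,t)$ is
$$D_{\pi_j}(s,t)-D_{\pi'_j}(s,t)=2\omega_j(s,t)-1.$$

(b) Choose first $q$ and $s$, and then $h$, so large that, with $d=d_0+h$, each of the numbers
$$\frac{\log(q/(16e\eta^2))}{\log q},\qquad\frac s{s+1},\qquad\frac h{d+1} \tag{4}$$
is at least $1-\varepsilon/4$. These parameters stay fixed as $k$ grows. Let $r=\lceil\log^2k\rceil$, let $L$ be the largest integer with $rq^{(s+1)L}\le k/2$, and put
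$$B=q^L,\qquad\delta=\frac1B+\frac{hsL2^q}{r},\qquad T=\left\lfloor\frac{k}{(1+\delta)B}\right\rfloor.$$
As $k\to\infty$ we have $B\to\infty$, $B\le\sqrt k$, and $L\le\log k$. Hence $\delta\to0$, and
$$TB=(1-o(1))\,k,\qquad (s+1)L\log q=(1-o(1))\log k. \tag{5}$$
In particular, $T\ge rB^s$ for large $k$. Let $\mathcal M$ and $P$ be given by Lemma 3.

For $i\in[h]$ and a time $t$, let $\boldsymbol e_i(t)\in\mathbb Z^h$ have $t$ in position $i$ and $T$ elsewhere. The set to be shattered is
$$S=\{(\boldsymbol y(Q),\boldsymbol e_i(t)):i\in[h],\ (t,Q)\in P\}\subseteq\mathbb Z^d.$$
By Lemma 3, (4), and (5), its cardinality $h|P|$ is at least $(1-\varepsilon)(d+1)k\log k$ for large $k$.

Let a dichotomy be given. For each $i\in[h]$ choose a schedule with stock $\mathcal M$ whose response $\chi_i$ satisfies, for $(t,Q)\in P$,
$$\chi_i(t,Q)=1\quad\text{if and only if}\quad(\boldsymbol y(Q),\boldsymbol e_i(t))\in S^+.$$
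Fix a type-preserving bijection between the members of $\mathcal M$ and the pairs $(t,u)$ of this schedule. It assigns a time $t_i$ to each member of $\mathcal M$. The network has three kinds of units.

1. For each member of $\mathcal M$, of type $\tau=(\rho,\dots)$, there is a *storage unit* with weight $2^{\rho+1}$ and corner $(\boldsymbol c(\tau),t_1,\dots,t_h)$.

2. For each time $t$ there is a *clock unit* with corner $(\boldsymbol c_0,t,\dots,t)$, where $\boldsymbol c_0$ lies below all $\boldsymbol y(Q)$. The weights are defined by requiring, for every $t$, that those of the times $0,\dots,t$ add up to $1-2^{(t\bmod r)+1}$.

3. For each $i\in[h]$, each query $Q$, and each positive multiple $t_0<T$ of $r$, there is a *reset unit* with corner $(\boldsymbol y(Q),\boldsymbol e_i(t_0))$ and weight
$$-\sum_{\rho=0}^{r-1}2^{\rho+1}\chi_i(t_0-r+\rho,Q).$$

The number of units is at most
$$TB+T+h\cdot sLB2^q\cdot T/r=(1+\delta)TB\le k.$$
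Every weight has absolute value at most $2^{r+1}$. Only the reset weights depend on the dichotomy, and they are never positive.

Consider the point $(\boldsymbol y(Q),\boldsymbol e_i(t))$, and let $\rho=t\bmod r$. By Lemma 4, a storage unit is active exactly if $Q$ accepts its type and $t_i\le t$. The storage units thus contribute
$$\sum_{t'\le t}2^{(t'\bmod r)+1}\chi_i(t',Q).$$
A reset unit is active exactly if it has the same $Q$, the same $i$, and $t_0\le t$. Here the condition on $Q$ comes from Lemma 4, and the condition on $i$ from $t<T$. So the reset units cancel all summands with $t'<t-\rho$. Adding the clock units, we obtain the output
$$1-2^{\rho+1}+\sum_{\rho'=0}^{\rho}2^{\rho'+1}\chi_i(t-\rho+\rho',Q).$$
All responses are 0 or 1, also outside $P$. If $\chi_i(t,Q)=1$, the sum is at least $2^{\rho+1}$, and the output is at least $1$. Otherwise the sum is at most $2^{\rho+1}-2$, and the output is at most $-1$. $\square$

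We now replace orthants by monomials and arrive at the main result.

**Theorem 6.**

*(a) For all $n,k\ge1$,*
$$V(n,k)\ge\tfrac14(n-1)\,k\log(k/4).$$

*(b) For every $\varepsilon>0$ there is an $n_0$ such that, for all $n,k\ge n_0$,*
$$V(n,k)\ge(1-\varepsilon)\,nk\log k.$$

*Both bounds are attained with points of $(0,1]^n$ and $a_0=0$. They hold for $V_p(n,k)$ with $p=\log(4k)$ in (a) and $p=2\log^2k$ in (b).*

*Proof.* Suppose that orthant networks with $k$ units shatter $S\subseteq\mathbb Z^d$ with weight $A$. Fix one network for each dichotomy. After a translation, all points and corners have positive coordinates. With $\Lambda=4dA$, map a point $\boldsymbol y$ to an input $\boldsymbol x(\boldsymbol y)$ and a corner $\boldsymbol c$ to a vector $\boldsymbol b(\boldsymbol c)$ of integer exponents by
$$x_l=\exp(-\Lambda^{-2y_l-1}),\qquad b_l=\Lambda^{2c_l}.$$
Then $x_l^{b_l}=\exp(-\Lambda^{2(c_l-y_l)-1})$. This lies in $[e^{-1/\Lambda},1]$ if $c_l\le y_l$, and in $(0,e^{-\Lambda}]$ otherwise. Consequently,
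$$\bigl|\boldsymbol x(\boldsymbol y)^{\boldsymbol b(\boldsymbol c)}-\mathbf 1[\boldsymbol c\le\boldsymbol y]\bigr|\le\frac d\Lambda=\frac1{4A}. \tag{6}$$
So the neuron $\sum_iw_i\boldsymbol x^{\boldsymbol b(\boldsymbol c_i)}$ reproduces the output of the network up to an error of $1/4$. The absolute values of its terms add up to at most $A$. It therefore induces the same dichotomy, with precision $\log(4A)$. Theorem 5(a) now gives (a), which is trivial for $n=1$ or $k<4$.

For (b), form $m=\lfloor n/(d+1)\rfloor$ disjoint groups of variables $(\boldsymbol x^{(j)},z_j)\in\mathbb R^{d}\times\mathbb R$, and let $\lambda=1-1/(4kA)$. For $j\in[m]$ and $\boldsymbol y\in S$, take the input with $\boldsymbol x^{(j)}=\boldsymbol x(\boldsymbol y)$, with $z_j=\lambda$, and with all other variables equal to 1.

A dichotomy of these $m|S|$ inputs consists of $m$ dichotomies of $S$. Let the network for the $j$-th of them have weights $w_{i,j}$ and corners $\boldsymbol c_{i,j}$. The sequence $A,A\lambda,A\lambda^2,\dots$ tends to 0 in steps of at most $1/(4k)$, and $0\le\sigma_iw_{i,j}\le A$. Hence there are integers $e_{i,j}\ge0$ with
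$$|\sigma_iA\lambda^{e_{i,j}}-w_{i,j}|\le\frac1{4k}. \tag{7}$$
Define
$$f=\sum_{i=1}^k\sigma_iA\prod_{j=1}^m z_j^{e_{i,j}}\,(\boldsymbol x^{(j)})^{\boldsymbol b(\boldsymbol c_{i,j})}.$$
On an input of group $j$, the factors of all other groups equal 1. By (6) and (7), the value of $f$ is within $1/2$ of the output of the $j$-th network. The absolute values of the terms add up to less than $2A$. Thus $f$ induces the dichotomy with precision $\log(4A)$.

We may assume $\varepsilon<1$. Take $d$, $S$, and $A$ from Theorem 5(b) with $\varepsilon/2$ in place of $\varepsilon$. For large $k$ we have $\log(4A)\le2\log^2k$. For $n\ge2(d+1)/\varepsilon$ we have $m(d+1)\ge(1-\varepsilon/2)n$, and so $m|S|\ge(1-\varepsilon)nk\log k$. $\square$

As the inputs are positive, both lower bounds hold for product unit networks with one hidden layer of $k$ units. They also hold for Gaussian RBF networks with $k$ units of a common width. Indeed, the substitution $x_l=e^{y_l}$ gives
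$$\sum_{i=1}^ka_i\boldsymbol x^{\boldsymbol b_i}=e^{\|\boldsymbol y\|^2}\sum_{i=1}^ka_ie^{\|\boldsymbol b_i\|^2/4}\exp(-\|\boldsymbol y-\boldsymbol b_i/2\|^2),$$
and the factor in front does not affect the sign. This is the transformation of Schmitt (2005) read backwards.

## 5 Comparison with Upper Bounds

We show that the constant in Theorem 6(b) is optimal at limited precision, and that it is out of reach for half-spaces. We use the theorem of Warren (1968) in the version of Goldberg and Jerrum (1995). It implies that $M$ real polynomials of degree at most $D$, where $D\ge1$, in $w$ variables have at most
$$\bigl(8eD(1+M/w)\bigr)^w \tag{8}$$
sign vectors in $\{-,0,+\}^M$. The random sampling in both proofs follows the method of Clarkson and Shor (1989). All constants hidden in $O(\cdot)$ in the next two theorems are absolute.

**Theorem 7.** *For $n\ge1$, $k\ge4$, and $p\ge1$,*
$$V_p(n,k)\le(n+1)(k+1)\bigl(\log k+O(\log(p+\log k))\bigr).$$

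*Proof.* Put $K=k+1$ and $W=(n+1)K$. Let a set $S$ of $m=\mu W$ points be shattered with precision $p$, where we may assume $\mu\ge2$. Fix one function for each dichotomy. Since (1) is an open condition, we may assume that no coordinate of a point and no coefficient vanishes. Term $i$ then equals $\pm\exp(u_i(\boldsymbol x))$, where
$$u_i(\boldsymbol x)=\ln|a_i|+\sum_lb_{i,l}\ln|x_l|$$
is linear in the parameter vector $\boldsymbol\theta=(\ln|a_i|,\boldsymbol b_i)_{i=0}^k\in\mathbb R^W$. The signs of all terms on $S$ are determined by $W$ bits, namely the signs of the coefficients and the parities of the exponents. Keeping these signs, we perturb $\boldsymbol\theta$ in $\mathbb R^W$ so that the $K$ values $u_i(\boldsymbol x)$ are distinct for each $\boldsymbol x\in S$, while the dichotomy and (1) are preserved.

Let $R$ be a random set of $K'=\lceil K/\log K\rceil$ indices. Let $i_{\boldsymbol x}$ be the index in $R$ with the largest value at $\boldsymbol x$, and let $E_{\boldsymbol x}$ be the set of indices with a still larger value. We have $|E_{\boldsymbol x}|\ge j$ only if $R$ misses the $j$ largest values, which has probability at most $(1-K'/K)^j$. Hence the expectation of $(|E_{\boldsymbol x}|+1)^2$ is at most $\sum_{j\ge0}(2j+1)(1-K'/K)^j\le2\log^2K$. For each dichotomy we can thus fix $R$ with
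$$\sum_{\boldsymbol x\in S}(|E_{\boldsymbol x}|+1)^2\le2m\log^2K. \tag{9}$$

Let $U=\ln K+p\ln2$. We describe the dichotomy in four steps. In each step, (8) bounds the number of outcomes given the earlier ones.

*Step 1.* Record the $W$ sign bits, the set $R$, and all $i_{\boldsymbol x}$. The latter are determined by the signs of at most $mK'^2$ linear forms in $(n+1)K'\le2W/\log K$ variables. This takes $O(W\log\mu)$ bits.

*Step 2.* For all $i$ and $\boldsymbol x$, compare $u_i(\boldsymbol x)-u_{i_{\boldsymbol x}}(\boldsymbol x)$ with $0$ and with $-U$. These are $2mK$ affine conditions on $\boldsymbol\theta$, and they take $W\log K+O(W\log\mu)$ bits. They determine the sets $E_{\boldsymbol x}$.

*Step 3.* For all $\boldsymbol x$ and $i,i'\in E_{\boldsymbol x}\cup\{i_{\boldsymbol x}\}$, compare $u_i(\boldsymbol x)-u_{i'}(\boldsymbol x)$ with $0$ and with $-U$. By (9), this takes $O(W\log(\mu\log K))$ bits.

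We now know which index attains $u_{\max}(\boldsymbol x)=\max_iu_i(\boldsymbol x)$. Let $I_{\boldsymbol x}$ contain the indices in $E_{\boldsymbol x}\cup\{i_{\boldsymbol x}\}$ whose value is at least $u_{\max}(\boldsymbol x)-U$. If $i_{\boldsymbol x}$ is among them, add all $i$ with $-U\le u_i(\boldsymbol x)-u_{i_{\boldsymbol x}}(\boldsymbol x)\le0$. This set is determined by the recorded data. The difference $u_i(\boldsymbol x)-u_{\max}(\boldsymbol x)$ lies in $[-2U,0]$ for $i\in I_{\boldsymbol x}$, and it is less than $-U$ for all other $i$.

*Step 4.* Let $\psi$ be the Taylor polynomial of $\exp$ at 0 of degree $D=\lceil15U\rceil$. On $[-2U,0]$ its error is at most $(2eU/(D+1))^{D+1}\le e^{-U}$. Therefore the sum
$$\sum_{i\in I_{\boldsymbol x}}\pm\,\psi\bigl(u_i(\boldsymbol x)-u_{\max}(\boldsymbol x)\bigr),$$
taken with the signs of the terms, differs from $f(\boldsymbol x)e^{-u_{\max}(\boldsymbol x)}$ by at most $Ke^{-U}=2^{-p}$. By (1), it has the sign of $f(\boldsymbol x)$. Given Steps 1–3, these sums are $m$ fixed polynomials in $\boldsymbol\theta$ of degree at most $D$. Recording their signs takes $O(W\log(\mu D))$ bits and determines the dichotomy.

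There are $2^{\mu W}$ dichotomies, so
$$\mu\le\log K+O\bigl(\log\mu+\log(p+\log K)\bigr).$$
This implies $\mu=O(p+\log K)$. Substituting this on the right proves the claim. $\square$

A *winner-take-all classifier* consists of $k+1$ affine functions on $\mathbb R^n$, each with a label. It induces a dichotomy if at every point one function is strictly largest and carries the label of that point. On finite sets, these classifiers include unions of $k$ half-spaces and nearest-neighbor classifiers with $k+1$ prototypes and no ties. With $\|\boldsymbol x\|^2$ as an additional variable, they also include unions of $k$ balls.

**Theorem 8.** *For $n\ge1$ and $k\ge4$, the VC dimension of winner-take-all classifiers is at most*
$$(n+1)(k+1)\bigl(\tfrac12\log k+O(\log\log k)\bigr).$$

*Proof.* We follow the previous proof, with $u_i$ the affine functions and with their labels in place of the sign bits. Step 4 is not needed, and Step 2 only has to determine the sets $E_{\boldsymbol x}$. These are given by a vector of nonzero signs of at most $mK$ linear forms on $\mathbb R^W$. By (9), at most $\lambda W$ of the signs are positive, where $\lambda=2\mu\log^2K$. We bound the number of such sign vectors.

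Choose a witness in $\mathbb R^W$ for each of them. Add $W+1$ affine functions that are negative on all witnesses and define a simplex. Perturb all functions into general position without changing their signs at the witnesses. The witnesses now lie in distinct bounded cells of the arrangement. Each of these cells has a vertex at which exactly $W$ functions vanish and at most $\lambda W$ are positive. Each vertex belongs to $2^W$ cells.

Keep every function independently with probability $1/\lambda$, and consider the polyhedron on which all kept functions are nonpositive. A vertex as above is a vertex of this polyhedron with probability at least
$$\lambda^{-W}(1-1/\lambda)^{\lambda W}\ge(4\lambda)^{-W}.$$
By the upper bound theorem (McMullen, 1970), a $W$-dimensional polytope with at most $M$ facets has at most $2\binom M{\lfloor W/2\rfloor}$ vertices. If our polyhedron has vertices, one further half-space makes it bounded without removing any. Since $mK+W+2\le2mK$, it has at most $2(4e\mu K)^{W/2}$ vertices.

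Taking expectations, we find at most $2(8\lambda)^W(4e\mu K)^{W/2}$ sign vectors. Together with Steps 1 and 3, this gives $\mu\le\frac12\log K+O(\log(\mu\log K))$, and the claim follows as before. $\square$

Combining Theorems 6, 7, and 8 gives the following.

**Corollary 9.** *Let $n,k\to\infty$.*

*(a) If $p\ge2\log^2k$ and $p=k^{o(1)}$, then $V_p(n,k)=(1+o(1))\,nk\log k$.*

*(b) $V(n,k)$ is at least $2-o(1)$ times the VC dimension of winner-take-all classifiers with $k+1$ functions on $\mathbb R^n$. The same holds for unions of $k$ half-spaces and for unions of $k$ balls.*

Theorems 6(a) and 7 also give $V_p(n,k)=\Theta(nk\log k)$ for all $n\ge2$ and $k\ge8$, provided that $p\ge\log(4k)$ and $p$ is bounded by a fixed polynomial in $k$.

## 6 Conclusion

Higher-order neurons have superlinear VC dimension as soon as they have two variables. For large $n$ and $k$, each exponent can store almost $\log k$ bits. This is at least twice what a parameter of a winner-take-all classifier can store, and the gain comes from cancellation between monomials.

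Two questions remain open. The first is the leading constant for a fixed small number of variables. The second is whether $V(n,k)=O(nk\log k)$ holds without any condition on the precision. By Theorem 7, a construction of larger order would need cancellations of superpolynomially many bits.

## References

Anthony, M. (2026). Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, Cambridge.

Bilyk, D. and Feldheim, N. (2017). The two-dimensional small ball inequality and binary nets. *Journal of Fourier Analysis and Applications*, 23. arXiv:1511.07326.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421.

Csikós, M., Mustafa, N. H., and Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20(81):1–8. Preliminary version: arXiv:1807.07924.

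Ellenberg, J., Libedinsky, N., Plaza, D., Simental, J., and Williamson, G. (2026). Bruhat intervals that are large hypercubes. arXiv:2601.01235.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

Kalmanovich, D. and Kontorovich, A. (2026). The VC-dimension of vertex-bounded polytopes. arXiv:2612.18511.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176.

Karpinski, M. and Werther, T. (1993). VC dimension and uniform learnability of sparse polynomials and rational functions. *SIAM Journal on Computing*, 22:1276–1285.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184.

Niederreiter, H. (1987). Point sets and sequences with small discrepancy. *Monatshefte für Mathematik*, 104:273–337.

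Pach, J. and Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26:645–658.

Rivest, R. L. and Shamir, A. (1982). How to reuse a "write-once" memory. *Information and Control*, 55:1–19.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147.

Schmitt, M. (2001). Product unit neural networks with constant depth and superlinear VC dimension. In *Artificial Neural Networks, ICANN 2001*. Springer, Berlin.

Schmitt, M. (2005). On the capabilities of higher-order neurons: A radial basis function approach. *Neural Computation*, 17:715–729.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.
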